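# A Direct Proof of the Limit Theorem for the Joint Fairness Model

Claude

*Autonomous unpublished manuscript*

**Summary.** The joint fairness model (JFM) of Do et al. (2022) fits one logistic regression per group and links the fits through fairness, similarity and sparsity penalties. Its main theorem describes the limit law of the estimator as the minimizer of a random convex function. The usual proof of such a result has two stages: i) show that the objective function converges; ii) transfer this convergence to the minimizers. We give a proof that needs neither. With probability tending to one, the scaled estimation error solves the limiting problem exactly, for a slightly perturbed input. The theorem then follows from one stability inequality and the continuous mapping theorem. The printed statement needs corrections to its scaling and covariance matrices, and an extra term when a population fairness gap is zero. We show that these corrections are necessary, and our proof covers all cases, including groups that grow at different rates.

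**Key words:** algorithmic fairness, asymptotic distribution, fused lasso, logistic regression, optimality conditions

## 1. Introduction

### 1.1 Applied Context

A risk model trained on pooled data can perform poorly for a small subgroup, while a model trained on that subgroup alone is noisy. Do et al. (2022) introduced the JFM as a compromise and used it to predict COVID-19 mortality in four age groups. Each group has its own coefficients. Penalties pull together the coefficients, and also the average linear predictors among subjects with the same outcome.

The statistical justification of the method is their Theorem 4.1, which gives $\sqrt n$-consistency and a limit distribution. That theorem is the subject of this paper. We do not consider their separate result on the convergence of a numerical algorithm.

### 1.2 Existing Approaches

Do et al. defer their proof to a Web Appendix, which we have not seen. Their statement has the form of the lasso limit theorem of Knight and Fu (2000). Three routes to such theorems are in common use.

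1. Knight and Fu prove finite-dimensional convergence of a localized objective. They then quote a theorem on minimizers of convex random functions (Geyer, 1996), which carries the main difficulty. Rocha et al. (2009) extend their result to other losses, including the logistic loss.
2. Hjort and Pollard (1993) give the most elementary route we know. It uses one lemma to pass from pointwise to uniform convergence and another to bound the distance between minimizers. Their ready-made corollary requires a quadratic limit. For a penalized limit one must also approximate the penalty, bound the growth of the approximating objective around its minimizer, and prove that this minimizer is continuous in the score.
3. Hejný et al. (2025) treat general losses with a nonrandom penalty. They establish consistency, a rate and process convergence, and then apply an argmin theorem.

All three routes compare objective functions. We use only the first-order condition at the estimator. Its multipliers already satisfy the sign conditions of the limiting problem, so every approximation error can be moved into the input of that problem. No limit of the objective, convexity lemma, nearness-of-minimizers lemma or argmin theorem is needed. The dependence of the fairness penalty on the outcomes is absorbed in the same step.

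The ingredients have earlier sources. Treating a linearization error as a perturbed input is the idea behind Robinson's (1980) theory of generalized equations. King and Rockafellar (1993) used generalized equations for statistical asymptotics. Bellec and Kuchibhotla (2019) compare penalized estimators with minimizers of quadratic surrogates. Our stability inequality is the standard argument that proximal maps are nonexpansive (Moreau, 1965), with one extra term. Our treatment of the score follows Fahrmeir and Kaufmann (1985). The contribution here is to combine these ideas into a short, complete proof that uses none of the general theory.

Section 2 defines the estimator and the limiting problem. Section 3 states the theorem and compares it with the printed version. Section 4 examines random sampling, and Section 5 concludes. Appendix 1 contains the entire proof of the theorem. Appendix 2 proves two side results that the main proof does not use.

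## 2. Problem Formulation

Fix $K$ and $p$. Group $k$ has covariate row vectors $X_{ki}\in\mathbb R^p$, fixed or random, and outcomes $y_{ki}\in\{0,1\}$, for $i=1,\dots,n_k$. Put $n=\min_k n_k$ and $\psi(x)=\log(1+e^x)$. Given the covariates, the outcomes are independent with $P(y_{ki}=1)=\psi'(X_{ki}\beta_k)$. The true parameter is $\beta=(\beta_1,\dots,\beta_K)$. The log-likelihood and information of group $k$ are

$$
\ell_k(b_k)=\sum_i\{y_{ki}X_{ki}b_k-\psi(X_{ki}b_k)\},\qquad
\mathcal I_k(b_k)=\sum_i\psi''(X_{ki}b_k)X_{ki}^TX_{ki}.
$$

Let $\bar X_{ky}$ be the mean of the $X_{ki}$ with $y_{ki}=y$, or zero if there are none. We write $\|\cdot\|$ for the Euclidean and spectral norms.

The JFM penalizes the absolute values of three kinds of linear form in $b=(b_1,\dots,b_K)$.

| Penalty | Linear forms | Weight |
|---|---|---|
| Fairness | $\bar X_{jy}b_j-\bar X_{ky}b_k$, for $j<k$ and $y=0,1$ | $\lambda_{\rm F}^{(n)}$ |
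| Similarity | $b_{jl}-b_{kl}$, for $j<k$ and $l\le p$ | $\lambda_{\rm Sim}^{(n)}$ |
| Sparsity | $b_{kl}$, for $k\le K$ and $l\le p$ | $\lambda_{\rm Sp}^{(n)}$ |

List these forms as $d_r^{(n)}b$, with weights $\lambda_r^{(n)}\ge0$. The sparsity weight may depend on the group. The estimator $\hat\beta$ minimizes

$$
F_n(b)=-\sum_k\frac n{n_k}\ell_k(b_k)+\sum_r\lambda_r^{(n)}|d_r^{(n)}b|. \tag{1}
$$

This is $n$ times objective (2) of Do et al., with hyperparameters $\lambda_r^{(n)}/n$.

The limiting problem is built from positive definite matrices $C_k$, row vectors $\mu_{ky}$ and weights $\lambda_r^{(0)}\ge0$, which Section 3 identifies. Let $C=\operatorname{diag}(C_1,\dots,C_K)$, with smallest eigenvalue $c>0$. Let $d_r$ be $d_r^{(n)}$ with each $\bar X_{ky}$ replaced by $\mu_{ky}$. Let $D$ be the matrix with rows $\lambda_r^{(0)}d_r$. Call the index $r$ *tied* if $d_r\beta=0$. Define

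$$
\mathcal V(u;w,z)=u^Tw+\tfrac12u^TCu+\sum_r\lambda_r^{(0)}\,\mathcal T(d_ru+z_r,\ d_r\beta), \tag{2}
$$

where $\mathcal T(x,a)=x\operatorname{sign}(a)$ for $a\ne0$ and $\mathcal T(x,0)=|x|$. As a function of $u$, this is continuous and strongly convex, so it has a unique minimizer $\Phi(w,z)$.

Put $\operatorname{Sgn}(x)=\{\operatorname{sign}(x)\}$ for $x\neq0$ and $\operatorname{Sgn}(0)=[-1,1]$. Besides the elementary rules of stochastic convergence, the main proof uses two textbook facts.

**(F1) First-order condition.** Let $f$ be convex and differentiable on $\mathbb R^q$, and let $\lambda_r\ge0$. Then $x$ minimizes $f(x)+\sum_r\lambda_r|a_rx+z_r|$ if and only if $\nabla f(x)+\sum_r\lambda_r\alpha_ra_r^T=0$ for some $\alpha_r\in\operatorname{Sgn}(a_rx+z_r)$ (Rockafellar, 1970, Theorems 23.8 and 23.9).

**(F2) Continuity theorem.** If $\log E e^{t^TY_n}\to\frac12t^T\Sigma t$ for every $t$, where $\Sigma\succeq0$, then $Y_n\xrightarrow{d}\mathcal N(0,\Sigma)$ (Curtiss, 1942, with the Cramér–Wold device).

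By (F1), $u=\Phi(w,z)$ if and only if some vector $\alpha$ satisfies

$$
w+Cu+D^T\alpha=0,\qquad
\begin{cases}\alpha_r\in\operatorname{Sgn}(d_ru+z_r)&\text{if $r$ is tied,}\\ \alpha_r=\operatorname{sign}(d_r\beta)&\text{otherwise.}\end{cases} \tag{3}
$$

**Proposition 2.1.** *The map $\Phi$ is uniformly continuous. More precisely,*

$$
\|\Phi(w,z)-\Phi(w',z')\|\le\frac{\|w-w'\|}{c}+\Big(\frac2c\sum_r\lambda_r^{(0)}|z_r-z_r'|\Big)^{1/2}.
$$

The proof is in Appendix 1.

## 3. Asymptotic Properties of the JFM Estimates

### 3.1 The Limit Theorem

Let $n\to\infty$. We use the two assumptions of Do et al. For fixed covariates, the limits in them are ordinary limits.

*Assumption 1.* For each $k$, $\mathcal I_k(\beta_k)/n_k\xrightarrow{p}C_k$, a positive definite matrix.

*Assumption 2.* For each $k$ and each $M<\infty$,

$$
\max_{\|b_k-\beta_k\|\le M/\sqrt n}\big\|\mathcal I_k(b_k)^{-1/2}\,\mathcal I_k(\beta_k)\,\mathcal I_k(b_k)^{-1/2}-I_p\big\|\xrightarrow{p}0 .
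$$

A limit law cannot depend on $n$, so it must be expressed through the constant limits

$$
n/n_k\to\rho_k\in[0,1],\qquad \bar X_{ky}\xrightarrow{p}\mu_{ky}. \tag{4}
$$

Define the scaled negative score $W_n=(W_{n1},\dots,W_{nK})$ and the offset vector $Z_n$ by

$$
W_{nk}=-\frac{\sqrt n}{n_k}\nabla\ell_k(\beta_k),\qquad
Z_{nr}=\begin{cases}\sqrt n\,d_r^{(n)}\beta&\text{if $r$ is tied,}\\0&\text{otherwise.}\end{cases}
$$

Only a tied fairness term can have $Z_{nr}\ne0$.

**Theorem 3.1.** *Suppose that Assumptions 1 and 2 and (4) hold, and that $\lambda_r^{(n)}/\sqrt n\to\lambda_r^{(0)}\ge0$ for every $r$. Then $F_n$ has a minimizer with probability tending to one. Every measurable choice of minimizer satisfies $\sqrt n(\hat\beta-\beta)=O_p(1)$ and*

$$
\sqrt n(\hat\beta-\beta)=\Phi(W_n,Z_n)+o_p(1). \tag{5}
$$

*Moreover $W_n\xrightarrow{d}W$, where $W$ has independent blocks $W_k\sim\mathcal N_p(0,\rho_kC_k)$. Consequently:*

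*(a) If $Z_n\xrightarrow{p}0$ or $\lambda_{\rm F}^{(0)}=0$, then $\sqrt n(\hat\beta-\beta)$ converges in distribution to the minimizer of*

$$
\begin{aligned}
\mathcal V(u;W,0)={}&\sum_ku_k^TW_k+\frac12\sum_ku_k^TC_ku_k\\
&+\lambda_{\rm F}^{(0)}\sum_{j<k}\sum_{y}\mathcal T(\mu_{jy}u_j-\mu_{ky}u_k,\ \mu_{jy}\beta_j-\mu_{ky}\beta_k)\\
&+\lambda_{\rm Sim}^{(0)}\sum_{j<k}\sum_l\mathcal T(u_{jl}-u_{kl},\ \beta_{jl}-\beta_{kl})
+\sum_k\lambda_{{\rm Sp}_k}^{(0)}\sum_l\mathcal T(u_{kl},\beta_{kl}).
\end{aligned}
$$

*(b) If $(W_n,Z_n)\xrightarrow{d}(W,Z)$, then $\sqrt n(\hat\beta-\beta)\xrightarrow{d}\Phi(W,Z)$.*

The proof is in Appendix 1.

### 3.2 Relation to the Printed Statement

Part (a) with $\rho_k=1$ is the formula in Theorem 4.1 of Do et al. That formula treats the $\bar X_{ky}$ as constants, and under this reading $Z_n=0$. When they are sample means, we still have $Z_n=0$ unless some population gap $\mu_{jy}\beta_j-\mu_{ky}\beta_k$ vanishes.

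Read literally, the printed theorem is false. Our version makes four corrections.

1. **Scale of the weights.** The printed theorem combines averaged log-likelihoods with weights of order $\sqrt n$. With bounded covariates, the gradient of the averaged loss at zero is bounded. A diverging sparsity weight then forces $\hat\beta=0$ for large $n$, by (F1). The factor $n$ in (1) repairs this.
2. **Meaning of $C_k$.** It is defined both by Assumption 1 and as $\lim n_k^{-1}\sum_iX_{ki}^TX_{ki}$. These definitions are incompatible because $\psi''\le1/4$. We keep the first.
3. **Unequal group sizes.** Without penalties, $\sqrt n(\hat\beta_k-\beta_k)$ has asymptotic covariance $\rho_kC_k^{-1}$. The factor $\rho_k$ is therefore needed. We allow $\rho_k=0$, so one group may grow arbitrarily faster than another.
4. **Zero fairness gaps.** The sampling error in a zero gap can survive in the limit. Section 4 gives an example in which part (b) applies and the formula in part (a) fails.

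We have also made two points explicit. The printed statement gives no range for the maximum in Assumption 2, and it does not name the limits (4). Any larger range gives a stronger assumption, which our theorem covers. The next proposition treats both points under the convergence of second moments that the printed statement presupposes.

**Proposition 3.1.** *Suppose that each group's covariates are the first $n_k$ terms of a fixed sequence, and that $m^{-1}\sum_{i\le m}X_{ki}^TX_{ki}$ converges as $m\to\infty$.*

*(i) Every subsequence has a further subsequence along which (4) holds. Hence the $\sqrt n$-consistency in Theorem 3.1 holds without (4).*

*(ii) If Assumption 1 holds and $n_k/n$ is bounded, then Assumption 2 holds for group $k$.*

The proof is in Appendix 2.

## 4. Random Sampling Case Study

Under ordinary random sampling, Theorem 3.1 gives a limit law for every $\beta$, whether or not there are ties.

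**Proposition 4.1.** *Suppose that the groups are independent, that the pairs $(X_{ki},y_{ki})$ are i.i.d. within each group, and that $E X_{k1}^TX_{k1}$ is finite and positive definite. Let $n/n_k\to\rho_k$. Then Assumptions 1 and 2 and (4) hold, with $\mu_{ky}=E(X_{k1}\mid y_{k1}=y)$. Furthermore, $(W_n,Z_n)$ converges in distribution to a centered Gaussian vector $(W,Z)$. For a tied fairness term $r=(j,k,y)$,*

$$
\operatorname{Var}Z_r=\sum_{g\in\{j,k\}}\rho_g\,\frac{\operatorname{Var}(X_{g1}\beta_g\mid y_{g1}=y)}{P(y_{g1}=y)}.
$$

The proof is in Appendix 2.

To see that $Z$ cannot be dropped, take $K=2$, $p=1$ and $n_1=n_2$. Let the covariates be $\pm1$ with equal probability, and let $\beta_1=\beta_2=\theta>0$. Use only the fairness penalty, with $\lambda_{\rm F}^{(0)}=\lambda>0$.

Here $C_1=C_2=c$ and $\mu_{k1}=-\mu_{k0}=m$, where $m=2\psi'(\theta)-1\in(0,1)$. Both fairness terms are tied. Indexing them by $y$, we have $\operatorname{Var}Z_y=4\theta^2(1-m^2)>0$. Subtracting the two equations in (3) gives

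$$
W_1-W_2+c(u_1-u_2)+2\lambda m(\alpha_1-\alpha_0)=0 .
$$

For $u=\Phi(W,0)$, we have $u_1=u_2$ whenever $|W_1-W_2|\le4\lambda m$, an event of positive probability.

For $u=\Phi(W,Z)$, the equality $u_1=u_2$ forces $\alpha_y=\operatorname{sign}(Z_y)=\pm1$ almost surely. This requires $W_1-W_2\in\{0,\pm4\lambda m\}$, an event of probability zero. The two laws therefore differ, and by Theorem 3.1(b) the second is the correct limit.

## 5. Conclusions and Discussion

The limit theorem for the JFM follows from the first-order condition. Once the estimator is known to lie within $O_p(n^{-1/2})$ of the truth, its own multipliers certify it as an exact solution of the limiting problem with a perturbed input. The three penalties are handled together, and only finite-dimensional vectors need to converge in distribution.

The argument also shows where the fairness penalty differs from the other two. Its coefficients are estimated, so at a tie its kink is displaced by a random amount of order $n^{-1/2}$. Deterministic displacements of this kind occur in the local asymptotics of Knight and Fu (2000). Inference for the JFM should allow for the random displacement when the groups may already be at parity.

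## References

Bellec, P. C. and Kuchibhotla, A. K. (2019). First order expansion of convex regularized estimators. arXiv:1910.05480.

Curtiss, J. H. (1942). A note on the theory of moment generating functions. *Annals of Mathematical Statistics* **13**, 430–433.

Do, H., Nandi, S., Putzel, P., Smyth, P., and Zhong, J. (2022). A joint fairness model with applications to risk predictions for under-represented populations. *Biometrics*. arXiv:2105.04648.

Fahrmeir, L. and Kaufmann, H. (1985). Consistency and asymptotic normality of the maximum likelihood estimator in generalized linear models. *Annals of Statistics* **13**, 342–368.

Geyer, C. J. (1996). On the asymptotics of convex stochastic optimization. Unpublished manuscript.

Hejný, I., Wallin, J., and Bogdan, M. (2025). Asymptotic distribution of low-dimensional patterns induced by non-differentiable regularizers under general loss functions. arXiv:2506.12621.

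Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Research report. arXiv:1107.3806.

King, A. J. and Rockafellar, R. T. (1993). Asymptotic theory for solutions in statistical estimation and stochastic programming. *Mathematics of Operations Research* **18**, 148–162.

Knight, K. and Fu, W. (2000). Asymptotics for lasso-type estimators. *Annals of Statistics* **28**, 1356–1378.

Moreau, J.-J. (1965). Proximité et dualité dans un espace hilbertien. *Bulletin de la Société Mathématique de France* **93**, 273–299.

Robinson, S. M. (1980). Strongly regular generalized equations. *Mathematics of Operations Research* **5**, 43–62.

Rocha, G. V., Wang, X., and Yu, B. (2009). Asymptotic distribution and sparsistency for $\ell_1$-penalized parametric M-estimators with applications to linear SVM and logistic regression. arXiv:0908.1940.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

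## Appendix 1. Proof of the Limit Theorem

**Proof of Proposition 2.1.** Take two solutions of (3), and write $\Delta$ for their differences. Since $\operatorname{Sgn}$ is monotone, $\Delta\alpha_r(d_r\Delta u+\Delta z_r)\ge0$ for every $r$. Subtract the two equations and multiply by $\Delta u^T$ to get

$$
c\|\Delta u\|^2\le-\Delta u^T\Delta w-\sum_r\lambda_r^{(0)}\Delta\alpha_r\,d_r\Delta u
\le\|\Delta u\|\,\|\Delta w\|+2\sum_r\lambda_r^{(0)}|\Delta z_r| .
$$

For nonnegative numbers, $x^2\le ax+b$ implies $x\le a+\sqrt b$, which gives the claim. ∎

**Proof of Theorem 3.1.** Let $D_n$ have rows $\lambda_r^{(n)}d_r^{(n)}/\sqrt n$, so that $D_n\xrightarrow{p}D$. Write

$$
F_n(\beta+u/\sqrt n)=L_n(u)+\|D_n(\sqrt n\,\beta+u)\|_1,
$$

where $L_n$ is the likelihood part. Then $\nabla L_n(0)=W_n$. The Hessian $H_n(u)$ of $L_n$ is block diagonal, with blocks $\mathcal I_k(\beta_k+u_k/\sqrt n)/n_k\succeq0$.

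If the norm in Assumption 2 is at most $\varepsilon<1$, then $\mathcal I_k(\beta_k)/(1+\varepsilon)\preceq\mathcal I_k(b_k)\preceq\mathcal I_k(\beta_k)/(1-\varepsilon)$. With Assumption 1, this gives

$$
\sup_{\|u\|\le M}\|H_n(u)-C\|\xrightarrow{p}0\qquad\text{for every }M. \tag{6}
$$

*Step 1: the score is asymptotically normal.* First let the covariates be fixed. For $t\in\mathbb R^p$, put $s=-\sqrt n\,t/n_k$, so that $\|s\|\le\|t\|/\sqrt n$. The Bernoulli moment generating function, Taylor's theorem and (6) give, for some $\tau\in(0,1)$,

$$
\begin{aligned}
\log Ee^{t^TW_{nk}}
&=\sum_i\{\psi(X_{ki}\beta_k+X_{ki}s)-\psi(X_{ki}\beta_k)-\psi'(X_{ki}\beta_k)X_{ki}s\}\\
&=\tfrac12s^T\mathcal I_k(\beta_k+\tau s)\,s\ \longrightarrow\ \tfrac12\rho_k\,t^TC_kt .
\end{aligned}
$$

The blocks are independent, so $W_n\xrightarrow{d}W$ by (F2).

For random covariates, every subsequence has a further subsequence along which (6) holds almost surely for all integers $M$. Along it, the same calculation gives $W_n\xrightarrow{d}W$ conditionally on the covariates. Bounded convergence removes the conditioning.

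*Step 2: the estimator is $\sqrt n$-consistent.* As a function of $u$, the penalty has a Lipschitz constant $\Lambda_n=O_p(1)$, namely the sum of the norms of the rows of $D_n$. Consider the event that $H_n(u)\succeq(c/2)I$ for all $\|u\|\le M$ and that $\|W_n\|+\Lambda_n<cM/2$. By (6) and Step 1, the lower limit of its probability tends to one as $M\to\infty$.

On this event, for every unit vector $e$ and every $a\ge M$,

$$
\frac{d}{da}L_n(ae)=e^TW_n+\int_0^ae^TH_n(te)\,e\,dt\ \ge\ \frac{cM}2-\|W_n\|\ >\ \Lambda_n .
$$

Thus the objective is strictly increasing along every ray outside the ball of radius $M$. Its minimizers exist and lie in that ball. Hence $\hat u=\sqrt n(\hat\beta-\beta)=O_p(1)$.

*Step 3: the estimator solves the limiting problem.* By (F1), there are $\alpha_r\in\operatorname{Sgn}(d_r^{(n)}\hat\beta)$ such that

$$
W_n+\int_0^1H_n(t\hat u)\,\hat u\,dt+D_n^T\alpha=0 .
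$$

Define

$$
\tilde w=W_n+\int_0^1\{H_n(t\hat u)-C\}\hat u\,dt+(D_n-D)^T\alpha,\qquad
\tilde z_r=Z_{nr}+(d_r^{(n)}-d_r)\hat u .
$$

By (4), (6) and Step 2, $\tilde w-W_n$ and $\tilde z-Z_n$ are $o_p(1)$. This holds uniformly over $|\alpha_r|\le1$, so no measurable choice of $\alpha$ is needed. We now check the conditions in (3).

- The equation $\tilde w+C\hat u+D^T\alpha=0$ holds by the definition of $\tilde w$.
- If $r$ is tied, then $d_r\hat u+\tilde z_r=\sqrt n\,d_r^{(n)}\hat\beta$. So $\alpha_r\in\operatorname{Sgn}(d_r\hat u+\tilde z_r)$.
- If $r$ is not tied, then $d_r^{(n)}\hat\beta\xrightarrow{p}d_r\beta\ne0$. So $\alpha_r=\operatorname{sign}(d_r\beta)$ with probability tending to one.

Therefore $\hat u=\Phi(\tilde w,\tilde z)$ with probability tending to one, and Proposition 2.1 gives (5).

Parts (a) and (b) follow from (5) by the continuous mapping theorem. In the case $\lambda_{\rm F}^{(0)}=0$ of part (a), note that $\Phi(W_n,Z_n)=\Phi(W_n,0)$. ∎

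## Appendix 2. Proofs of the Side Results

**Proof of Proposition 3.1.** (i) Choose $B>0$ with $n_k^{-1}\sum_i\|X_{ki}\|^2\le B^2$ for all $n$ and $k$. The vector

$$
n_k^{-1}\sum_i\mathbb I(y_{ki}=y)\,(1,X_{ki})
$$

has bounded mean and covariance $O(1/n_k)$. At least three quarters of the $X_{ki}$ have norm at most $2B$. So the first coordinate of the mean is at least $\frac34\psi'(-2B\|\beta_k\|)>0$.

Pass to a subsequence along which all these means and all the ratios $n/n_k$ converge. Dividing the other coordinates by the first gives (4). Finally, a sequence is $O_p(1)$ if every subsequence has a further subsequence that is $O_p(1)$.

(ii) Convergence of the second moments implies $\max_{i\le n_k}\|X_{ki}\|^2/n_k\to0$. Since $n_k/n$ is bounded, $\varepsilon_n=M\max_i\|X_{ki}\|/\sqrt n\to0$. The bound $|(\log\psi'')'|\le1$ gives

$$
e^{-\varepsilon_n}\mathcal I_k(\beta_k)\preceq\mathcal I_k(b_k)\preceq e^{\varepsilon_n}\mathcal I_k(\beta_k)
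\qquad\text{for }\|b_k-\beta_k\|\le M/\sqrt n .
$$

These matrices are eventually invertible by Assumption 1, and Assumption 2 follows. ∎

**Proof of Proposition 4.1.** The law of large numbers gives (4), and also Assumption 1 with $C_k=E\{\psi''(X_{k1}\beta_k)X_{k1}^TX_{k1}\}$. Since $0<\psi''\le1$ and $|\psi'''|\le1$,

$$
E\sup_{\|h\|\le M/\sqrt n}\frac{\|\mathcal I_k(\beta_k+h)-\mathcal I_k(\beta_k)\|}{n_k}
\le E\Big[\|X_{k1}\|^2\min\Big(1,\frac{M\|X_{k1}\|}{\sqrt n}\Big)\Big].
$$

The right side tends to zero by dominated convergence. Together with Assumption 1, this gives Assumption 2.

Let $n_{ky}$ be the number of outcomes equal to $y$ in group $k$. When $n_{ky}>0$,

$$
\sqrt n(\bar X_{ky}-\mu_{ky})=\frac{n_k}{n_{ky}}\sqrt{\frac n{n_k}}\ \frac1{\sqrt{n_k}}\sum_i\mathbb I(y_{ki}=y)(X_{ki}-\mu_{ky}).
$$

For tied $r$, $Z_{nr}=\sqrt n(d_r^{(n)}-d_r)\beta$ is a fixed linear function of these vectors. Within each group, the summands above and those of $\nabla\ell_k(\beta_k)$ form i.i.d. centered vectors with finite variance. Also $n_{ky}/n_k\xrightarrow{p}P(y_{k1}=y)>0$. The multivariate central limit theorem, Slutsky's lemma and independence between groups give the joint Gaussian limit and the stated variance. ∎
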